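\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Spectral gap of exponential power distributions]{\bf A note on the spectral gap of the exponential power distributions: closed formulae within one percent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spectral gap; Poincar\'e inequality; Exponential power distribution; Exact quantization.}

\begin{abstract}
We study the spectral gap of the probability measure on the real line with density proportional to $e^{-|x|^\alpha/\alpha}$. We give two closed formulae, one for $1<\alpha\le2$ and one for $\alpha>2$, which approximate it with a relative error of at most $1\%$. They are exact at $\alpha=2$ and in both limits $\alpha\to1$ and $\alpha\to\infty$. The estimates of Bonnefont, Joulin and Ma left a factor as large as $2$ and missed the limit $\pi^2/4$. We also find the leading corrections at the two ends of the range. For $\alpha>2$ the proof goes through the whole spectrum: we show that Weyl's asymptotic formula gives every positive eigenvalue, up to a shift of at most $1/4$ in the index.
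\end{abstract}

\maketitle

\section{Introduction}
Let $\mu$ be a probability measure on $\rr$ with density proportional to $e^{-V}$. It satisfies a Poincar\'e inequality with constant $\lambda>0$ if, for all smooth compactly supported $f$,
$$
\lambda\Var_\mu(f)\le\int_\rr f'^2\,d\mu .
$$
The best constant is the spectral gap $\lambda_1=\lambda_1(-\LL_\mu)$ of the diffusion operator $\LL_\mu f=f''-V'f'$, self-adjoint in $L^2(\mu)$. This note deals with the exponential power (or Subbotin) distributions, for which $V(x)=|x|^\alpha/\alpha$ with $\alpha\ge1$. Three values are classical: $\lambda_1=1/4$ for $\alpha=1$, $\lambda_1=1$ for $\alpha=2$, and $\lambda_1=\pi^2/4$ for the uniform law on $[-1,1]$, which corresponds to $\alpha=\infty$.

Using the variational formula of Chen and Wang \cite{CW}, Bonnefont, Joulin and Ma \cite[Theorem 2.1]{BJM} proved that
\begin{align}
\alpha^2/4\le\lambda_1&\le2^{1-2/\alpha} &&\text{if }1\le\alpha\le2,\label{bjm1}\\
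2(1+\alpha)^{1-2/\alpha}/\alpha\le\lambda_1&\le3^{1-2/\alpha} &&\text{if }\alpha\ge2.\label{bjm2}
\end{align}
The two sides differ by a factor $2$ at $\alpha=1$. As $\alpha\to\infty$ they tend to $2$ and $3$, and the authors point out that $\pi^2/4$ is not recovered. The iterations of Chen \cite{Chen} and of Germain and Swan \cite{GS} produce nested intervals containing $\lambda_1$, defined by iterated integrals. The Subbotin distribution is one of the examples in \cite{GS}. Such schemes are well suited to computing $\lambda_1$ for a given $\alpha$, but we know of no earlier closed formula with a small error bound valid for all $\alpha$. Higher eigenvalues are estimated in \cite{Mil,BJ}, where the aim is the order of growth in the index.

We shall define an explicit function $\Lambda(\alpha)$, by \eqref{Lam1} for $1<\alpha\le2$ and by \eqref{Lam2} for $\alpha>2$, and prove that
$$
0.99\,\Lambda(\alpha)\le\lambda_1\le1.01\,\Lambda(\alpha)\qquad\text{for every }\alpha>1 .
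$$
The ratio $\lambda_1/\Lambda$ tends to $1$ as $\alpha$ tends to $1$, $2$ or $\infty$, so all three classical values are recovered. At the two ends we obtain
\begin{align*}
\lambda_1&=\frac14+\frac{\alpha-1}4\log\frac1{\alpha-1}+O(\alpha-1), &&\alpha\to1,\\
\lambda_1&=\frac{\pi^2}{4\alpha^{2/\alpha}\Gamma(1+1/\alpha)^2}\Big(1-\frac{7\pi^2\zeta(3)}{6\alpha^3}+o(\alpha^{-3})\Big), &&\alpha\to\infty .
\end{align*}

For $\alpha<2$ we perturb a Laguerre operator, in the spirit of Temple's inequality \cite{Tem}. For $\alpha>2$ our tools come from the exact quantization method of Voros \cite{Vor}. The functional equation and the quantization conditions below are special cases of relations found for the potentials $x^{2M}+cx^{M-1}$, see \cite{Suz,DDT,Wat}. We include short proofs, because the numbering of the eigenvalues, which is assumed in \cite[(2.17)--(2.18)]{DDT}, is essential here. Monotonicity of such conditions was exploited by Avila \cite{Avi} for the potentials $x^{2M}$. Estimating a lowest eigenvalue from a sum rule and a semiclassical tail is also an old idea, see for instance \cite{Ber}, and the bound without the tail appears in \cite[Proposition 2.13]{GS}. What we add is a bound on every eigenvalue, uniform in $\alpha>2$, which turns this approximation into a theorem.

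The note is organized as follows. Section \ref{s2} treats the range $1<\alpha\le2$. In Section \ref{s3} we locate all the eigenvalues for $\alpha>2$, and in Section \ref{s4} we return to the spectral gap. Throughout, $\alpha>1$ and
$$
s=\frac1\alpha,\quad p=2-2s,\quad r=1-2s,\quad\theta=\pi s,\quad L=\int_0^\infty e^{-V}dx=\alpha^{s-1}\Gamma(s).
$$
The spectrum of $-\LL_\mu$ consists of simple eigenvalues $0=\lambda_0<\lambda_1<\cdots$. The $n$-th eigenfunction has $n$ zeros and the parity of $n$.

\section{The spectral gap for $1<\alpha\le2$}\label{s2}
Let $t$ be the positive root of
\begin{equation}\label{root}
s(1+s)t^2-(2s-1)(1-s)t-(1-s^2)=0,
\end{equation}
and set
\begin{equation}\label{Lam1}
\Lambda(\alpha)=\frac{\Gamma(1+s)}{4\Gamma(3s)}\Big(\frac\alpha t\Big)^{p}\Big((1+s)(1+t^2)-2(1-s)t\Big).
\end{equation}

\begin{thm}\label{t1}
If $1<\alpha\le2$, then
$$
\Big(1-\min\Big\{\frac1{100},\frac{r^2p}{12}\Big\}\Big)\Lambda(\alpha)\le\lambda_1\le\Lambda(\alpha).
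$$
Moreover $\lambda_1=\frac14+\frac\varepsilon4\log\frac1\varepsilon+O(\varepsilon)$ as $\varepsilon=\alpha-1\to0$.
\end{thm}

\begin{proof}
For $\alpha=2$ we have $t=\Lambda=1$. Assume that $\alpha<2$, and put $\kappa=2s-1=1-p\in(0,1)$ and $a=1+s$. The polynomial in \eqref{root} is negative at $0$ and equals $2s\kappa$ at $1$, so $0<t<1$.

\emph{Step 1: change of variables.} For $x>0$ let $v=tV(x)$ and $f_0(x)=xe^{(1-t)V(x)/2}$. Differentiation gives
$$
-\LL_\mu f_0=\alpha t\,x^{\alpha-2}(b_0+b_1v)f_0,\qquad b_0=\frac a2-\frac{1-s}{2t},\quad b_1=\frac{1-t^2}{4t^2}.
$$
Put $B=b_0+ab_1$. Equation \eqref{root} is equivalent to $ab_1=\kappa B$. Hence $B>0$ and $pB=b_0\le s$. Note also that $\Lambda=\alpha^pt^{2s}B\,\Gamma(a)/\Gamma(3s)$.

Let $\ee$ denote integration against $v^{a-1}e^{-v}dv/\Gamma(a)$. This is the image of $x^{\alpha-2}f_0^2e^{-V}dx$, up to a constant. Define
$$
X=\frac{\Gamma(a)}{\Gamma(a+\kappa)}\,v^\kappa,\qquad R=p+\frac{\kappa v}a-X,
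$$
so that $\ee X=1$, $\ee R=0$ and $b_0+b_1v=B(X+R)$. For $f=f_0\,G(v)$, an integration by parts yields
\begin{equation}\label{ray}
\frac{\int_0^\infty f'^2e^{-V}dx}{\int_0^\infty f^2e^{-V}dx}
=\Lambda\Big(1+\frac{\ee[vG'^2]+B\,\ee[RG^2]}{B\,\ee[XG^2]}\Big).
\end{equation}
As the first eigenfunction is odd, $\lambda_1$ is the infimum of the left-hand side over functions vanishing at $0$. The choice $G=1$ gives $\lambda_1\le\Lambda$. For the lower bound it is enough to consider smooth $G$ with compact support in $(0,\infty)$.

\emph{Step 2: size of $R$.} The log-convexity of $\Gamma$ gives $a^\kappa\Gamma(a)/\Gamma(a+\kappa)\le(1+\kappa/a)^p$. By the arithmetic-geometric mean inequality, $X\le\kappa v/a+p(1+\kappa/a)$. Therefore
\begin{equation}\label{Rmin}
BR\ge-b,\qquad b:=s\kappa/a\le1/2 .
\end{equation}
Let $e_n$ be the orthonormal Laguerre polynomials for $\ee$, with $e_1=(a-v)/\sqrt a$. The coefficients $\beta_n=\ee[Xe_n]$ are $(-\kappa)_n/\sqrt{n!\,(a)_n}$, where $(\cdot)_n$ is the rising factorial. In particular $\beta_1^2=\kappa^2/a$ and $R=-\sum_{n\ge2}\beta_ne_n$. For $n\ge2$,
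$$
(n+a-1)\beta_n^2-(n+a)\beta_{n+1}^2=\Big(a+2\kappa-\frac{4s^2}{n+1}\Big)\beta_n^2\ge d\,\beta_n^2,
$$
where $d:=5s-1-4s^2/3>0$. Summing over $n$, we get
\begin{equation}\label{Rvar}
\ee R^2\le\frac{(a+1)\beta_2^2}d=\frac{\kappa^2p^2}{2ad}.
\end{equation}

\emph{Step 3: the lower bound.} Set $M=6d/s-1.1$ and $\eta=\kappa^2p/M$. The function $d/s$ is concave and takes the values $7/3$, $8/3$, $8/3$ at $s=1/2$, $3/4$, $1$. So $M\ge12.9$, and $M\ge14.9$ if $s\ge3/4$. We have $\kappa^2p\le4/27$, and $\kappa^2p\le1/8$ if $s\le3/4$. Thus $\eta\le\min\{1/100,r^2p/12\}$, and by \eqref{ray} it remains to show that
$$
\mathcal Q:=\ee[vG'^2]+B\,\ee[RG^2]+\eta B\,\ee[XG^2]\ge0 .
$$
Write $G=g_0+g_1e_1+H$ with $H$ orthogonal to $1$ and $e_1$. The Laguerre operator has eigenvalue $n$ on $e_n$, so $\ee[vG'^2]\ge g_1^2+2\,\ee H^2$. By \eqref{Rmin} and $X\ge0$,
\begin{align*}
B\,\ee[RG^2]&\ge2Bg_0\,\ee[RH]-b\,(g_1^2+\ee H^2),\\
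\ee[XG^2]&\ge g_0^2+2g_0\big(\beta_1g_1-\ee[RH]\big).
\end{align*}
Adding these bounds and minimizing over $g_1$ and $H$, we find
$$
\mathcal Q\ge\eta Bg_0^2\Big(1-\frac{\eta B\beta_1^2}{1-b}-\frac{B\,\ee R^2}{\eta(2-b)}\Big).
$$
Now $a(1-b)=1+2s(1-s)\ge1$ and $a(2-b)=3+\kappa(1-s)\ge3$. Together with $pB\le s$ and \eqref{Rvar}, this shows that the two fractions add up to at most
$$
\frac1M+\frac{sM}{6d}=\frac1M+\frac M{M+1.1}.
$$
This is at most $1$ because $M\ge11$.

Finally, as $\varepsilon\to0$, equation \eqref{root} gives $t^2\sim\varepsilon$. Hence $t^{-p}=1+\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. The other factors in \eqref{Lam1} have product $1/4+O(\varepsilon)$, and $\eta=O(\varepsilon)$. The expansion follows.
\end{proof}

For instance, when $\alpha=3/2$ the interval $[0.562,0.794]$ given by \eqref{bjm1} shrinks to $[0.749,0.754]$.

\section{Estimates on all the eigenvalues for $\alpha>2$}\label{s3}
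From now on $\alpha>2$, so that $0<r<1$, $p=1+r$ and $2\theta=\pi(1-r)$. The operator $-\LL_\mu$ is unitarily equivalent to
$$
-\frac{d^2}{dx^2}+\frac14|x|^{2\alpha-2}-\frac{\alpha-1}2|x|^{\alpha-2}.
$$
By Weyl's law \cite[Chapter VII]{Tit}, and the min-max principle to discard the last term, the number of eigenvalues below $\lambda$ is equivalent to $\frac1\pi\int_\rr(\lambda-\frac14|x|^{2\alpha-2})_+^{1/2}dx$ as $\lambda\to\infty$. In other words,
\begin{equation}\label{weyl}
\lambda_n\sim An^p,\qquad A:=\frac14\Big(\frac{2\sqrt\pi\,\Gamma(1+1/p)}{\Gamma(1/2+1/p)}\Big)^p .
\end{equation}
This formula turns out to be accurate from the first eigenvalue on.

\begin{thm}\label{t2}
Let $\alpha>2$ and $\delta=\min\{3r/4,1/4\}$. Then for every $n\ge1$,
$$
A(n-\delta)^p\le\lambda_n\le A(n+\delta)^p .
$$
\end{thm}

\subsection{A functional equation}
Since $p>1$, we may define the entire functions
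$$
D(\lambda)=\prod_{n\text{ odd}}\Big(1-\frac\lambda{\lambda_n}\Big),\qquad N(\lambda)=\prod_{n\ge2\text{ even}}\Big(1-\frac\lambda{\lambda_n}\Big).
$$

\begin{prop}\label{p1}
If $\alpha>2$, then for all $z\in\mathbb C$,
\begin{equation}\label{fe}
D(e^{i\theta}z)D(e^{-i\theta}z)+L^2z\,N(e^{i\theta}z)N(e^{-i\theta}z)=1 .
\end{equation}
\end{prop}

\begin{proof}
We use the variable $u=V(x)$, for which $dx/du=w(u):=\alpha^{s-1}u^{s-1}$. With $h=df/dx$, the equation $-\LL_\mu f=\lambda f$ becomes
\begin{equation}\label{sys}
\frac{df}{du}=wh,\qquad\frac{dh}{du}=h-\lambda wf .
\end{equation}
For $\varphi$ bounded and continuous on $\{\re u\ge0\}$ and holomorphic inside, set
$$
P\varphi(u)=\int_0^\infty e^{-\tau}(w\varphi)(u+\tau)\,d\tau,\qquad K\varphi(u)=\int_0^\infty(wP\varphi)(u+\tau)\,d\tau .
$$
On the real axis and in the variable $x$, these operators read
$$
P\varphi(x)=e^{V(x)}\int_x^\infty\varphi e^{-V},\qquad K\varphi(x)=\int_x^\infty\varphi(y)e^{-V(y)}\Big(\int_x^ye^V\Big)dy .
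$$
Hence $K^m1(x)\le\rho(x)^m/m!$, where $\rho(x)=\int_x^\infty e^{-V(y)}(\int_0^ye^V)\,dy$. This is finite because the integrand is equivalent to $y^{1-\alpha}$. In the half-plane we have $|w(u+\tau)|\le w(\re u+\tau)$, and so $|K^m1(u)|\le K^m1(\re u)$. By dominated convergence, $P\varphi$ and $K\varphi$ are bounded, continuous, holomorphic inside, and tend to $0$ as $|u|\to\infty$. It follows that
\begin{equation}\label{series}
f=\sum_{m\ge0}(-\lambda)^mK^m1,\qquad h=\lambda Pf
\end{equation}
are entire in $\lambda$, solve \eqref{sys} on $\{\re u\ge0,\,u\ne0\}$, and satisfy $(f,h)\to(1,0)$ as $|u|\to\infty$ there.

We claim that
\begin{equation}\label{ident}
f(0)=D(\lambda),\qquad h(0)=\lambda\int_0^\infty fe^{-V}dx=\lambda LN(\lambda).
\end{equation}
Up to a factor, $f$ is the only solution that is square integrable for $\mu$ near $+\infty$. So $f(0)$ vanishes exactly at the eigenvalues of odd index, and $h(0)$ at those of even index. These zeros are simple, since $f\partial_\lambda h-h\partial_\lambda f$ equals $\int_0^\infty f^2e^{-V}dx$ at the origin. At a fixed point $x_0>0$ we have $|f|+|h|\le C(1+|\lambda|)e^{\rho(x_0)|\lambda|}$, and integrating the equation from $x_0$ to $0$ costs a factor $\exp O(1+|\lambda|^{1/2})$. As $\rho(x_0)\to0$ for large $x_0$, the functions $f(0)$ and $h(0)/(\lambda L)$ have exponential type zero. They equal $1$ at $\lambda=0$. By Hadamard's theorem they coincide with $D$ and $N$ up to factors $e^{c\lambda}$ with $c$ real. Like $D$ and $N$, they lie between $1$ and $e^{o(|\lambda|)}$ on the negative axis. Thus $c=0$, and \eqref{ident} holds.

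For $y\ge0$, let $(f_\pm,h_\pm)(y)$ be the solution \eqref{series} at $u=\pm iy$ with $\lambda=e^{\mp i\theta}z$, where $z\ne0$. By \eqref{sys},
$$
f_\pm'=e^{\pm i\theta/2}w(y)h_\pm,\qquad h_\pm'=\pm ih_\pm-ze^{\mp i\theta/2}w(y)f_\pm .
$$
So $f_+f_-+h_+h_-/z$ is constant. It tends to $1$ as $y\to\infty$, and its value at $y=0$ is the left-hand side of \eqref{fe}.
\end{proof}

\subsection{Quantization conditions}
Let
$$
\phi(y)=-\arg(1-ye^{2i\theta})=\int_0^y\frac{\sin2\theta}{z^2-2z\cos2\theta+1}\,dz,
$$
which increases from $0$ to $\pi r$ on $(0,\infty)$. For a positive sequence $\mathbf x=(x_n)_{n\ge1}$ put
$$
S_n(\mathbf x)=\sum_{j\ge1,\ j-n\text{ odd}}\phi(x_n/x_j),\qquad
c_n=\begin{cases}n\pi/2,&n\text{ even},\\(n-1)\pi/2+\theta,&n\text{ odd}.\end{cases}
$$

\begin{prop}\label{p2}
Let $\alpha>2$. The sequence $\boldsymbol\lambda=(\lambda_n)_{n\ge1}$ satisfies $S_n(\boldsymbol\lambda)=c_n$ for all $n$. Let $\mathbf x$ be a positive sequence with $x_n\sim An^p$, and assume that for each $n$ either $S_n(\mathbf x)\ge c_n$ or $x_n\ge\lambda_n$. Then $x_n\ge\lambda_n$ for all $n$. The same holds with the three inequalities reversed.
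\end{prop}

\begin{proof}
For $\lambda>0$ let $D_*=D(e^{2i\theta}\lambda)$ and $N_*=e^{i\theta}N(e^{2i\theta}\lambda)$. Their arguments are $-\Sigma_o(\lambda)$ and $\theta-\Sigma_e(\lambda)$, where $\Sigma_o$ and $\Sigma_e$ are the sums of $\phi(\lambda/\lambda_j)$ over odd and over even $j\ge1$. The difference $\Sigma_o-\Sigma_e$ is an alternating series with decreasing terms, so it lies in $(0,\pi-2\theta)$. Hence $N_*/D_*$ has argument in $(0,\pi)$, and $D_*$ and $N_*$ are never both real. By \eqref{fe},
$$
D(\lambda)\im D_*+L^2\lambda N(\lambda)\im N_*=0 .
$$
Since $D$ and $N$ have no common zero, $D_*$ is real if and only if $N(\lambda)=0$, and $N_*$ is real if and only if $D(\lambda)=0$. Both $\Sigma_o$ and $\Sigma_e$ are increasing bijections of $(0,\infty)$. Therefore $\Sigma_o$ takes the values $\pi,2\pi,\dots$ at $\lambda_2,\lambda_4,\dots$, and $\Sigma_e$ takes the values $\theta,\theta+\pi,\dots$ at $\lambda_1,\lambda_3,\dots$ This is the first assertion.

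Suppose that $\inf_jx_j/\lambda_j<1$. The ratio tends to $1$ by \eqref{weyl}, so the infimum is attained at some $n$. Then $x_n<\lambda_n$, and $x_n/x_j\le\lambda_n/\lambda_j$ for all $j$, strictly for large $j$. Thus $S_n(\mathbf x)<c_n$, against the assumption. The reversed statement is proved in the same way.
\end{proof}

In particular, the spectrum is the only positive solution of the system $S_n(\mathbf x)=c_n$ with the asymptotics \eqref{weyl}.

\subsection{The two-sided estimate}
We need bounds on $A$. We have $\log(4A)=p\,g(1/p)$, where
$$
g(y)=\log\big(2\sqrt\pi\,\Gamma(1+y)/\Gamma(1/2+y)\big)
$$
is concave, because $(\log\Gamma)''$ is decreasing. So $\log A$ is a concave function of $r\in[0,1]$. It vanishes at $0$ with slope $g(1)-g'(1)=1$, and equals $\log(\pi^2/4)$ at $1$. Together with \eqref{bjm2}, this gives
\begin{equation}\label{Abd}
(\pi^2/4)^r\le A\le e^r,\qquad\lambda_1\le(12/\pi^2)^rA .
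\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
We apply Proposition \ref{p2} to $x_j=A(j+\epsilon)^p$ with $\epsilon=\pm\delta$.

\emph{Step 1: reduction to an oscillating integral.} Write $\phi(y^{-p})=\pi\int_y^\infty\omega$, where
$$
\omega(y)=\frac{p\sin\pi r}\pi\cdot\frac1{y^{2+r}+2y\cos\pi r+y^{-r}} .
$$
Then $\int_0^\infty\omega=r$. The substitution $z=y^p$ and a classical integral give $\int_0^\infty y\,\omega(y)\,dy=\sin(\pi r/p)/\sin(\pi/p)=1$. With $\nu=n+\epsilon$,
$$
\frac2\pi\big(S_n(\mathbf x)-c_n\big)=\int_0^\infty m(\nu y-\epsilon)\,\omega(y)\,dy-n,
$$
where $m(\tau)=2\,\#\{1\le j<\tau:\ j-n\text{ odd}\}+\mathbf 1_{n\text{ odd}}$.

Let $\langle\tau\rangle\in[-1,1)$ be the residue of $\tau$ modulo $2$. For non-integer $\tau>0$, the number $m(\tau)$ is the integer nearest to $\tau$ with the parity of $n$, that is, $m(\tau)=\tau-\langle\tau-n\rangle$. For $-1<\tau<0$ we have $m(\tau)\ge\tau-\langle\tau-n\rangle$. Consequently
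$$
\frac2\pi\big(S_n(\mathbf x)-c_n\big)\ge(1-r)\epsilon-I(\nu),\qquad I(\nu):=\int_0^\infty\langle\nu(y-1)\rangle\,\omega(y)\,dy,
$$
with equality if $\epsilon<0$. The hypothesis of Proposition \ref{p2} at the index $n$ therefore holds as soon as
\begin{equation}\label{goal}
|I(n\pm\delta)|\le(1-r)\delta .
\end{equation}

\emph{Step 2: the case $\alpha\le3$.} Here $r\le1/3$, $\delta=3r/4$ and $\nu\ge3/4$. The function $\omega$ vanishes at $0$ and $\infty$, and it is unimodal because $1/\omega$ is convex. The function $\langle\cdot\rangle$ has a primitive bounded by $1/4$. Integrating by parts, we get $|I(\nu)|\le\max\omega/(2\nu)$. Since $2\cos\pi r\ge1$ and $y+y^{-r}\ge p\,r^{-r/p}$,
$$
\max\omega\le\frac{\sin\pi r}\pi\,r^{r/p}\le r\exp\Big(-r\Big(\frac{\pi^2r}6+\frac34\log\frac1r\Big)\Big).
$$
The inner bracket decreases on $(0,1/3]$ and exceeds $1.37$ at $1/3$, while $-\log(1-r)\le1.22\,r$ on that interval. So $\max\omega\le r(1-r)$, and \eqref{goal} holds for all $n\ge1$.

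\emph{Step 3: the case $\alpha\ge3$, $n\ge2$.} Now $\delta=1/4$ and $\nu\ge7/4$. The function $U(z)=\arg(1+e^{i\pi\nu(z-1)})$ is bounded and harmonic in the upper half-plane, with boundary values $\frac\pi2\langle\nu(y-1)\rangle$. Put $\gamma=2\theta/p=\pi/(\alpha-1)\le\pi/2$. Poisson's formula for $z\mapsto U(z^{1/p})$ at the point $e^{2i\theta}$ reads
$$
U(e^{i\gamma})=\frac\pi2I(\nu)+J,\qquad J=\frac1\pi\int_0^\infty\frac{U(y^{1/p}e^{i\pi/p})\,\sin2\theta}{y^2+2y\cos2\theta+1}\,dy .
$$
Thus \eqref{goal} follows from $|U(e^{i\gamma})|+|J|\le\theta/4$.

For $0<\sigma<1$ and real $\beta$ we have $|\arg(1+\sigma e^{i\beta})|\le\sigma|\beta|/(1+\sigma)$. Indeed, the argument is odd and $2\pi$-periodic in $\beta$, and on $[0,\pi]$ it is nonnegative with derivative at most $\sigma/(1+\sigma)$. Hence, with $\xi=\pi\nu\sin\gamma$ and $T=\tan(\gamma/2)$,
$$
|U(e^{i\gamma})|=|\arg(1+e^{-\xi-iT\xi})|\le\frac{T\xi}{1+e^\xi}.
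$$
To bound $J$, we use $|U(z)|\le\arcsin(e^{-\pi\nu\im z})$ and $\sin(\pi/p)=\cos(\gamma/2)$. We also have $\sin2\theta/(y^2+2y\cos2\theta+1)\le2\theta$. This is clear if $2\theta\le\pi/2$, and otherwise the left-hand side is at most $1/\sin2\theta\le2/\sqrt3$. Put $c=\pi\nu\cos(\gamma/2)$ and write $\arcsin z=\sum a_kz^k$. Then $a_k\ge0$ and $\sum a_k/k=\frac\pi2\log2$. Since $\Gamma(1+p)\le2^{p-1}$,
$$
\frac{|J|}\theta\le\frac2\pi\sum_k\frac{a_k\Gamma(1+p)}{(kc)^p}\le\frac{\log2}2\Big(\frac2c\Big)^p .
$$
The quotient $T/\theta=(1+\gamma/\pi)\tan(\gamma/2)/\gamma$ increases with $\gamma$. The function $\xi/(1+e^\xi)$ is at most $0.28$ and decreases for $\xi\ge2$. Evaluating at the endpoints of three ranges, we obtain the following bounds.
$$
\begin{array}{c|c|c|c|c|c}
 &T/\theta\le&\xi/(1+e^\xi)\le&2/c\le&p\ge&(|U(e^{i\gamma})|+|J|)/\theta\le\\\hline
3\le\alpha\le4&0.96&0.041&0.52&4/3&0.19\\
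4\le\alpha\le7&0.74&0.17&0.43&3/2&0.23\\
7\le\alpha&0.60&0.28&0.38&12/7&0.24
\end{array}
$$
This proves \eqref{goal} for $n\ge2$.

\emph{Step 4: the case $\alpha\ge3$, $n=1$.} We check the other alternative in Proposition \ref{p2}, namely $(3/4)^pA\le\lambda_1\le(5/4)^pA$. The upper bound follows from \eqref{Abd}. The lower bound in \eqref{bjm2} equals $2s^{2s}(1+s)^{1-2s}$, and $A\le e^r$. So it suffices to show that
$$
F(s)=\log\frac83+2s\log s+(1-2s)\log\frac{4(1+s)}{3e}
$$
is positive on $(0,1/3]$. There $F''(s)=\frac2s-\frac2{1+s}-\frac3{(1+s)^2}>0$. Moreover $F(0.15)>0.010$ and $-0.041<F'(0.15)<0$. The tangent at $0.15$ is thus positive on $(0,1/3]$, and so is $F$.
\end{proof}

\section{The spectral gap for $\alpha>2$}\label{s4}
\subsection{A uniform estimate}
Define
\begin{equation}\label{q}
q=\frac{\Gamma(3s)}{\Gamma(s)^3}\sum_{m\ge0}\frac{\Gamma(m+2s)^2}{m!\,(m+s)\,\Gamma(m+4s)}
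\end{equation}
and, with $A$ as in \eqref{weyl} and $\zeta$ the Riemann zeta function,
\begin{equation}\label{Lam2}
\Lambda(\alpha)=\Big(\frac{L^4(4q\cos\theta-1)}{2\cos2\theta}-\frac{(1-4^{-p})\zeta(2p)-1}{A^2}\Big)^{-1/2}.
\end{equation}
The proof below shows that the singularity at $\alpha=4$ is removable and that the bracket is positive.

\begin{thm}\label{t3}
If $\alpha>2$, then
$$
\Big|\frac{\lambda_1}{\Lambda(\alpha)}-1\Big|\le\min\Big\{\frac1{100},\frac r{20}\Big\}.
$$
Moreover $\Lambda(\alpha)\to\pi^2/4$ as $\alpha\to\infty$.
\end{thm}

\begin{proof}
\emph{Step 1: a sum rule.} Let $Z_k=\sum_{n\text{ odd}}\lambda_n^{-k}$ and $Z_e=\sum_{n\ge2\text{ even}}\lambda_n^{-1}$. We move the second term of \eqref{fe} to the right, take logarithms and compare the coefficients of $z$ and $z^2$. This gives
$$
2Z_1\cos\theta=L^2,\qquad Z_2\cos2\theta=L^4/2-2L^2Z_e\cos\theta .
$$
Let $W(x)=\int_x^\infty e^{-V}$. The first-order terms in \eqref{series} and \eqref{ident} show that
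$$
Z_1=\int_0^\infty e^VW\,dx,\qquad LZ_e=\int_0^\infty e^VW(L-W)\,dx=LZ_1-Q,
$$
where $Q=\int_0^\infty e^VW^2dx$. Hence $Z_2\cos2\theta=2LQ\cos\theta-L^4/2$.

In the variable $u=V(x)$ we have $W=\alpha^{s-1}u^s\int_0^1y^{-s-1}e^{-u/y}dy$. Integrating first in $u$, and then expanding by the binomial series, we find
\begin{align*}
\frac Q{L^3}&=\frac{\Gamma(3s)}{\Gamma(s)^3}\int_0^1\!\!\int_0^1\frac{(yz)^{2s-1}\,dy\,dz}{\big(1-(1-y)(1-z)\big)^{3s}}\\
&=\frac{\Gamma(3s)}{4s^2\Gamma(s)^3}\,{}_3F_2(1,1,3s;1+2s,1+2s;1).
\end{align*}
Thomae's transformation \cite[\S3.2]{Bai} states that, if $a>0$ and $\sigma=d+e-a-b-c>0$,
$$
{}_3F_2(a,b,c;d,e;1)=\frac{\Gamma(d)\Gamma(e)\Gamma(\sigma)}{\Gamma(a)\Gamma(\sigma+b)\Gamma(\sigma+c)}\,{}_3F_2(d-a,e-a,\sigma;\sigma+b,\sigma+c;1).
$$
With $a=b=1$, $c=3s$ and $\sigma=s$, it yields $Q/L^3=q$. So for $\alpha\ne4$ the first fraction in \eqref{Lam2} equals $Z_2$. This extends to $\alpha=4$, since $Z_2=(K1(0))^2-2K^21(0)$ is continuous in $\alpha$ by dominated convergence.

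\emph{Step 2: the tail.} The second fraction in \eqref{Lam2} is the sum of $(An^p)^{-2}$ over odd $n\ge3$. If $Y$ denotes the whole bracket, then
$$
\lambda_1^2Y-1=\lambda_1^2\sum_{n\ge3\text{ odd}}\big(\lambda_n^{-2}-(An^p)^{-2}\big).
$$
By Theorem \ref{t2}, \eqref{Abd} and convexity,
$$
|\lambda_1^2Y-1|\le\Big(\frac{12}{\pi^2}\Big)^{2r}\sum_{n\ge3\text{ odd}}\big((n-\delta)^{-2p}-n^{-2p}\big)\le\int_0^\delta\psi(r,\tau)\,d\tau,
$$
where
$$
\psi(r,\tau)=\Big(\frac{12}{\pi^2}\Big)^{2r}\Big(2p(3-\tau)^{-2p-1}+\frac12(4-\tau)^{-2p}\Big).
$$
Here the terms with $n\ge5$ were compared with an integral over $(4,\infty)$ by the midpoint rule.

Put $\Psi(r)=\int_0^{1/4}\psi(r,\tau)\,d\tau$. As $\psi$ increases with $\tau$, we have $|\lambda_1^2Y-1|\le\min\{3r,1\}\Psi(r)$. For $0\le\tau\le1/4$, each of the two terms of $\psi$ has a logarithmic derivative in $r$ between $-3$ and $0$. So $\Psi$ decreases on $[0,1]$, while $r\Psi(r)$ increases on $[0,1/3]$. Direct evaluation gives $\Psi(0)<0.03$ and
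$$
\Psi(1/3)=\Big(\frac{12}{\pi^2}\Big)^{2/3}\Big(2.75^{-8/3}-3^{-8/3}+0.3\,\big(3.75^{-5/3}-4^{-5/3}\big)\Big)<0.0198 .
$$
Therefore $|\lambda_1^2Y-1|\le\min\{0.0198,\,0.09\,r\}$. Thus $Y>0$, and the estimate follows on taking square roots, since $0.99^2=1-0.0199$.

Finally let $s\to0$. The ratio of the $m$-th term of \eqref{q} to the term $m=0$ is $\frac s{m+s}\frac{(2s)_m^2}{m!(4s)_m}\le\frac s{m(m+1)}$, so $q\to1/3$. Also $L\to1$, $p\to2$ and $A\to\pi^2/4$. Hence
$$
Y\to\frac16-\frac{16}{\pi^4}\Big(\frac{\pi^4}{96}-1\Big)=\frac{16}{\pi^4}.\qedhere
$$
\end{proof}

For $\alpha=3$ we get $\Lambda\approx1.2403$, and the interval $[1.058,1.443]$ given by \eqref{bjm2} shrinks to $[1.227,1.253]$.

\subsection{The limit $\alpha\to\infty$}
For large $\alpha$, the gap is very close to that of the uniform law on $[-L,L]$, which has the same density at the origin as $\mu$.

\begin{thm}\label{t4}
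As $\alpha\to\infty$,
$$
\lambda_1=\frac{\pi^2}{4L^2}\Big(1-\frac{7\pi^2\zeta(3)}{6\alpha^3}+o(\alpha^{-3})\Big).
$$
\end{thm}

\begin{proof}
Let $k=\sqrt{\lambda_1}$, and let $f,h$ be given by \eqref{series} with $\lambda=\lambda_1$. Both are positive for $u>0$. By \eqref{sys}, the angle $\chi=2\arctan(h/(kf))\in(0,\pi)$ satisfies
$$
\frac{d\chi}{du}=\sin\chi-2kw,\qquad\chi(0)=\pi,\qquad\chi(\infty)=0 .
$$
Since $\chi''=\chi'\cos\chi-2kw'$ and $w'<0$, if $\chi'$ were nonnegative somewhere it would be positive afterwards. This is impossible, so $\chi$ is decreasing. Solving the equation from infinity, we get
$$
\chi(u)=\frac{2kL}{\Gamma(s)}\,g_s(u)+\int_0^\infty e^{-\tau}(\chi-\sin\chi)(u+\tau)\,d\tau,
$$
where $g_s(u)=\int_0^\infty e^{-\tau}(u+\tau)^{s-1}d\tau$. Put $\Delta=\int_0^\infty e^{-u}(\chi-\sin\chi)\,du$. The value at $u=0$ and the monotonicity of $\chi$ give
\begin{equation}\label{chi}
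2kL=\pi-\Delta,\qquad0\le\chi-\frac{\pi-\Delta}{\Gamma(s)}\,g_s\le\Delta .
\end{equation}
Let $\|\cdot\|$ be the norm of $L^3(e^{-u}du)$. We have $g_s\le1+g_0$ and $\|g_0\|<\infty$. Using $\chi-\sin\chi\le\chi^3/6$, we obtain
$$
(6\Delta)^{1/3}\le\|\chi\|\le\Delta+O(s).
$$
By \eqref{bjm2}, $\limsup\Delta\le\pi-2\sqrt2<1/2$. So $\Delta\le\frac12(6\Delta)^{1/3}$ for small $s$, and $\Delta=O(s^3)$. Then \eqref{chi} shows that $\chi/s\to\pi g_0$ pointwise, with $\chi/s\le C(1+g_0)$. By dominated convergence, $\Delta\sim\frac{\pi^3}6\|g_0\|^3s^3$.

It remains to compute the norm. The function $g_0$ is the Laplace transform of $1/(1+\tau)$, so $g_0^2$ is that of $2\log(1+\tau)/(2+\tau)$. Also $\int_0^\infty e^{-(1+\tau)u}g_0(u)\,du=\log(1+\tau)/\tau$. Thus
$$
\|g_0\|^3=\int_0^\infty\frac{2\log^2(1+\tau)}{\tau(2+\tau)}\,d\tau=\int_1^\infty\frac{2\log^2y}{y^2-1}\,dy=\frac72\zeta(3).
$$
The result follows from $\lambda_1=(\pi-\Delta)^2/(4L^2)$.
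\end{proof}

We end with two remarks. First, the Poincar\'e inequality tensorizes, so Theorems \ref{t1}, \ref{t3} and \ref{t4} hold unchanged for the spectral gap of the product measure $\mu^{\otimes d}$ in any dimension. Second, the restriction $\alpha>2$ in Section \ref{s3} is used in an essential way. For $\alpha<2$ the products $D$ and $N$ diverge and $\phi$ is decreasing, and we have no analogue of Theorem \ref{t2} in that range.

\end{document}
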